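\documentclass[11pt,letterpaper]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\kbar}{\overline{k}}
\newcommand{\khat}{\widehat{k}_n}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The number of spurious changepoints in multidimensional\\
change-in-velocity detection under a speed limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many false changepoints penalized maximum likelihood produces
when a $d$-dimensional continuous piecewise-linear trajectory is observed in
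Gaussian noise and the fitted velocities are confined to a convex body. For a
diverging penalty $\beta_n=o(n)$ per changepoint, the answer is governed by
$\mu_n=\kappa n^{1/3}(3\beta_n)^{(3d+1)/6}e^{-3\beta_n/2}$, where $\kappa$ is
an explicit functional of the velocity set and the signal. If $\mu_n\to0$,
there are no false changepoints. If $\mu_n$ has a positive finite limit, they
occur in triples, and the number of triples converges in law to the size of the
solution of an optimization problem driven by a Poisson process and a Brownian
motion. If $\mu_n\to\infty$, their number is asymptotic to $3c_d\mu_n$, where
$c_d\ge e^d$ depends only on $d$. In particular, the estimator is consistent if
and only if $\beta_n-\frac29\log n-\frac{3d+1}{9}\log\log n\to\infty$. The
variance is unknown, and no upper bound on the number of segments is needed.
\end{abstract}

\section{Introduction}

For a piecewise-constant signal in Gaussian noise, the source of false
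changepoints is familiar. Two adjacent changepoints can isolate the largest
observation, and a logarithmic penalty prevents this \citep{Yao}. A moving
particle differs in two ways. Its path is continuous, so leaving a line and
returning to it takes three changepoints. Its speed is bounded, so it cannot
reach an isolated outlier at all. Bounded speed motivates the speed penalty of
the CPLASS algorithm \citep{CPLASS}. It enters the estimator of \citet{DDM} as a
compact velocity space, where it serves as a regularity condition. We ask what
this condition does to the estimator. Under a speed limit, which false
changepoints can the noise still produce, and how many?

Earlier work gives sufficient penalties. \citet{DDM} prove consistency for the
penalty $(d+1)(\log n)^\gamma$ per changepoint, with $\gamma>1$ and a fixed
bound on the number of segments. For scalar data with unrestricted slopes,
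\citet{CPOP} use an unspecified multiple of $\log n$, and \citet{ZEF} obtain
$(2+\epsilon)\log n$. Less is known about overfitted models. \citet{Feder}
showed by example that their likelihood ratio need not be asymptotically
chi-squared. \citet{SHH} showed that the minimax risk of continuous linear
splines passes from order $\log\log n$ to order $\log n$ when a third interior
knot is allowed. The special role of three changepoints is their observation.
These papers do not quantify the effect of a velocity bound, or give the law of
the selected number of changepoints when the penalty is too small.

Here we describe the selected number of segments for every diverging penalty.
The cheapest false feature is an out-and-back excursion. Under a speed limit it
must last about $n^{-1/3}$ to affect the likelihood. There are thus about
$n^{1/3}$ independent places to put it, and the best one raises twice the
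log-likelihood by about $\frac23\log n$. Dividing among three changepoints
suggests the threshold $\frac29\log n$. We prove this, find the second-order
term, and obtain a limit law in the critical window and a law of large numbers
below it. The limit law is not the Poisson count of high peaks of a scan
statistic. An excursion also releases the continuity constraint between the
long segments on its two sides, and this makes distant excursions interact.

The tail of a single excursion is computed from the extreme-value theory of
Gaussian fields \citep{MP,Qiao}. Volume formulas of this kind were used for
bumps and slope changes by \citet{SW} and \citet{FS}. The main work is to
exclude all other configurations, with any number of changepoints. For this we
use a weighted union bound in the manner of \citet{BM}, with weights that count
clusters of short segments at every scale. The law of large numbers compares
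free and pinned boundary conditions, a standard device in subadditive problems
\citep{Yukich}.

\section{Model and estimator}

We use the model of \citet{DDM}. At times $t_i=i/n$ we observe independent
vectors
\[
Y_i\sim\mathcal N_d\bigl(f^0(t_i),\sigma_0^2I_d\bigr),\qquad i=1,\dots,n .
\]
The signal $f^0$ is fixed, continuous and piecewise linear. Its changepoints are
$0=\tau_0^0<\tau_1^0<\dots<\tau_{k_0}^0=1$, its velocities are
$V_1^0,\dots,V_{k_0}^0$, and $\Delta_j:=V_{j+1}^0-V_j^0\ne0$. The true
changepoints need not be design points.

Let $\mathcal F_k$ be the set of continuous functions $[0,1]\to\Rbb^d$ that can
be written with $k$ linear segments, changepoints among the design points,
velocities in $\mathcal V$, and initial position in $\mathcal A$. We assume that
$\mathcal V$ is compact and convex, that $\mathcal A$ is closed, and that the
variance space $\Omega\subset(0,\infty)$ is a compact interval. The true
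velocities, initial position and variance are interior points of these sets. The
main example is a ball $\mathcal V$.

For a penalty $\beta_n$ per changepoint, the estimator is any
\[
(\widehat f_n,\widehat\sigma_n^2,\khat)\in
\argmax_{k\le\kbar,\ f\in\mathcal F_k,\ \sigma^2\in\Omega}
\Bigl\{2\sum_{i=1}^n\log\mathcal N_d\bigl(Y_i\mid f(t_i),\sigma^2I_d\bigr)
-k\beta_n\Bigr\}.
\]
Either $\kbar\ge k_0$ is fixed, or $\kbar=n$, which is no restriction. The
criterion of \citet{DDM} is the case $\beta_n=(d+1)(\log n)^\gamma$.

Put $K_j=(\mathcal V-V_j^0)/\sigma_0$. For a unit vector $z$, let
$\varrho_j(z)=\max\{r:rz\in K_j\}$ be the spare speed in direction $z$ on the
$j$th true segment. Define
\begin{equation}\label{eq:kappa}
\kappa_j=\frac{3^{2/3}}{4(2\pi)^{(d+3)/2}}
\int_{\mathbb S^{d-1}}\int_0^1
\frac{\min\{\alpha\varrho_j(z),(1-\alpha)\varrho_j(-z)\}^{2/3}}
{\alpha(1-\alpha)}\,d\alpha\,dz ,
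\end{equation}
where $dz$ is surface measure (counting measure if $d=1$), and
\begin{equation}\label{eq:mu}
\kappa=\sum_{j=1}^{k_0}(\tau_j^0-\tau_{j-1}^0)\kappa_j,\qquad
\mu_n=\kappa\,n^{1/3}(3\beta_n)^{(3d+1)/6}e^{-3\beta_n/2}.
\end{equation}

\section{Main results}

Let $W$ be a standard $d$-dimensional Brownian motion. For an interval
$I\subset[0,1]$ and $g:I\to\Rbb^d$, write
\[
Z_I(g)=\sqrt n\int_I\langle g,dW\rangle,\qquad
\|g\|_I^2=n\int_I|g|^2,\qquad G_I(g)=2Z_I(g)-\|g\|_I^2 .
\]
The subscript is omitted when $I=[0,1]$. The \emph{gain} $G(g)$ is the
white-noise version of twice the log-likelihood ratio of $f^0+\sigma_0g$ against
$f^0$. Let $Q(I)$ be the maximum of $G_I$ over affine functions. It has law
$\chi^2_{2d}$ and does not depend on $n$.

For $a<s<c$, the \emph{hat} $B_{a,s,c}$ vanishes outside $(a,c)$, equals one at
$s$, and is affine on $[a,s]$ and $[s,c]$. A \emph{tent} is a function
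$yB_{a,s,c}$ with $y\in\Rbb^d$. For an interval $J$ in the $j$th true segment,
let $X(J)$ be the supremum of the gain over tents supported in $J$ whose
velocities lie in $K_j$.

\begin{lemma}[Tail of the best excursion]\label{lem:tail}
Let $\Psi=|J|\,n^{1/3}b^{d+1/3}e^{-b^2/2}$. Then $\Pbb(X(J)>b^2)\le C\Psi$ for
all $b\ge1$. If $b\to\infty$, $|J|n^{1/3}b^{-2/3}\to\infty$ and $\Psi\to0$, then
$\Pbb(X(J)>b^2)\sim\kappa_j\Psi$.
\end{lemma}

Suppose that $p$ knots divide an interval into $p+1$ pieces. A maximal string of
consecutive pieces of length at most $s$ is an \emph{$s$-cluster} if it has at
least two pieces and contains neither the first nor the last piece. Let $M(s)$
be the number of $s$-clusters. Each has at least three knots of its own and is
followed by a piece longer than $s$. Hence
\begin{equation}\label{eq:M}
M(s)\le\min(p/3,\,1/s).
\end{equation}

\begin{lemma}[Cluster bound for the gain]\label{lem:cluster}
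There are events $E_n$ of probability $1-O(n^{-4})$ such that the following
holds for large $n$. For each interval $I\subset[0,1]$ and each $h\in[1/n,1]$
there is a random variable $D_h(I)\ge0$, determined by the increments of $W$ in
$I$, with
\[
\Ebb e^{\theta_nD_h(I)}\le2,\qquad\theta_n=\tfrac12(1-1/\log n).
\]
On $E_n$, every continuous piecewise-linear $g:I\to\Rbb^d$ with $p$ interior
knots and $nh\|g\|_\infty^2\le1/\log n$ satisfies
\[
G_I(g)\le2\int_h^1M(s)\,\frac{ds}s+C(p+1)\log\log n+D_h(I).
\]
\end{lemma}

We now define the limit problem. For a finite set $S$ of times, let $H(S)$ be the
space of piecewise-affine functions $[0,1]\to\Rbb^d$ with breaks only at $S$ and
at the true changepoints, whose jump at each $\tau_j^0$ is a multiple of
$\Delta_j$. Jumps at $S$ are unrestricted. Put $\mathcal Q(S)=\max_{H(S)}G$,
which does not depend on $n$. For $\mu>0$, let $\Pi$ be a Poisson process on
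$[0,1]\times\Rbb$, independent of $W$, with intensity
\[
\frac{\mu\kappa_j}{2\kappa}\,e^{-y/2}\,ds\,dy
\qquad\text{for }\tau_{j-1}^0<s<\tau_j^0 .
\]
We call $y$ the \emph{mark} of $(s,y)$. For finite $S\subset\Pi$, with
$\mathcal Q$ evaluated at the times of $S$, let
\[
\Lambda(S)=\mathcal Q(S)+\sum_{(s,y)\in S}y .
\]

\begin{lemma}[The limit problem]\label{lem:limit}
\leavevmode
\begin{itemize}
\item[(i)] Almost surely, the values $\Lambda(S)$ are distinct and only finitely
many exceed any given level. For $0\le\overline N\le\infty$, let
$N_{\mu,\overline N}$ be the size of the maximizer subject to
$|S|\le\overline N$. If $\overline N\ge1$, then
$0<\Pbb(N_{\mu,\overline N}=0)\le e^{-\mu}$.
\item[(ii)] For $k_0=1$, the limit
$c_d=\lim_{\mu\to\infty}(2\mu)^{-1}\Ebb\max_S\Lambda(S)$ exists. It depends only
on $d$, and $e^d\le c_d<\infty$.
\end{itemize}
\end{lemma}

\begin{theorem}[The number of spurious changepoints]\label{thm:main}
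Suppose that $\beta_n\to\infty$ and $\beta_n=o(n)$.
\begin{itemize}
\item[(a)] If $\mu_n\to0$, then $\Pbb(\khat=k_0)\to1$.
\item[(b)] If $\mu_n\to\mu\in(0,\infty)$, then
\[
\khat-k_0\ \xrightarrow{\ d\ }\ 3N_{\mu,\overline N},
\]
where $\overline N=\lfloor(\kbar-k_0)/3\rfloor$ for fixed $\kbar$ and
$\overline N=\infty$ for $\kbar=n$. With probability tending to one, the
estimated changepoints consist of one point within $n^{-1/3+o(1)}$ of each true
changepoint, and of triples that each span at most $n^{-3/10}$.
\item[(c)] If $\mu_n\to\infty$ and $\kbar=n$, then $\khat/\mu_n\to3c_d$ in
probability.
\end{itemize}
\end{theorem}

\begin{corollary}[Exact condition for consistency]\label{cor}
Let $\kbar\ge k_0+3$ and $0\le\beta_n=o(n)$. Then $\Pbb(\khat=k_0)\to1$ if and
only if
\[
\beta_n-\frac29\log n-\frac{3d+1}{9}\log\log n\longrightarrow+\infty .
\]
\end{corollary}

\begin{remark}
For $\kbar\ge k_0+3$, the criterion of \citet{DDM} is consistent exactly when
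$\gamma\ge1$. Even $\gamma=1$ exceeds the threshold by the asymptotic factor
$9(d+1)/2$. The low threshold is due to the speed limit. Without it, three
consecutive knots can remove the largest squared residual, of size about
$2\sigma_0^2\log n$, so that $c\log n$ overfits for every $c<2/3$.
\end{remark}

\begin{remark}
The number of excursions that pay for their own three changepoints is the number
of positive marks, which is Poisson with mean $\mu$. This understates the error
of the estimator. The Poisson void formula gives
\[
\Pbb(N_{\mu,1}=0)=\Ebb\exp\Bigl(-\mu\sum_j\frac{\kappa_j}{\kappa}
\int_{\tau_{j-1}^0}^{\tau_j^0}
e^{\{\mathcal Q(\{s\})-\mathcal Q(\emptyset)\}/2}\,ds\Bigr)<e^{-\mu},
\]
and in regime (c) the Poisson count is too small by the factor $c_d\ge e^d$.
\end{remark}

\begin{remark}
The theorem concerns the global maximizer under a hard velocity constraint. It
does not cover the soft speed penalty of CPLASS, or true velocities on the
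boundary of $\mathcal V$. We have no closed form for $c_d$. The proof lets small
multiples of $\log n$ dominate $\log\log n$, so it does not justify the threshold
as a tuning rule for short trajectories.
\end{remark}

\paragraph{Proof strategy.}
We first pass to the white-noise gain. In the critical window,
Lemma~\ref{lem:cluster} shows that a competitive fit has at most a
polylogarithmic number of knots. We cut out its isolated excursions and apply the
lemma again to the gaps between them. Each extra knot left in a gap loses a fixed
multiple of $\log n$, while the excursions and gaps together offer a net gain of
only $O_\Pbb(1)$. Hence only excursions survive, and Lemma~\ref{lem:tail} gives
the limit law. Below the critical window we use scaling. Rescaling time and space
by the same factor preserves velocities, so the problem splits into many
independent critical problems.

\section*{Organization of the appendices}

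Appendix~\ref{app:wn} contains the reduction to white noise, and
Appendix~\ref{app:tools} states two cited results.
Appendices~\ref{app:tail}--\ref{app:limit} prove the three lemmas.
Appendix~\ref{app:crit} treats the critical window, and Appendix~\ref{app:main}
proves Theorem~\ref{thm:main} and Corollary~\ref{cor}.

\appendix
\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Notation and reduction to white noise}\label{app:wn}

We divide the data by $\sigma_0$, so that $\sigma_0=1$, and realize the noise as
$\varepsilon_i=\sqrt n\{W(t_i)-W(t_{i-1})\}$. The constants $c,C>0$ do not depend
on $n$, and $n$ is large. Let $\mathcal G_k$ be the set of differences
$g=f-f^0$, where $f$ is as in $\mathcal F_k$ but may have arbitrary real knots.
The pieces of $g$ are delimited by the knots of $f$ and the true changepoints.
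These functions are uniformly Lipschitz. Put $\Gamma_k=\sup_{\mathcal G_k}G$.

\begin{lemma}\label{lem:BM}
There are a constant $C_0$ and a random variable $R$ with $\Ebb R^4<\infty$ such
that every finite family of non-overlapping intervals in $[0,1]$ satisfies
\begin{equation}\label{eq:R}
\sum_I\{Q(I)-C_0\log(1/|I|)\}_+\le R .
\end{equation}
The event $E_n=\{Q(I)\le C_0\log(n/|I|)\text{ for all }I\subset[0,1]\}$ has
probability $1-O(n^{-4})$.
\end{lemma}

\begin{proof}
An interval with $2^{-q-1}<|I|\le2^{-q}$ lies in some
$I_{q,i}=[i2^{-q},(i+2)2^{-q}]$, $0\le i<2^q$. Integration by parts gives
$Q(I)\le Q_{q,i}:=C2^q\sup_{s,t\in I_{q,i}}|W(t)-W(s)|^2$. The $Q_{q,i}$ have a
common law with an exponential tail. Each $I_{q,i}$ contains at most four
non-overlapping intervals of this size. Take
$R=4\sum_{q,i}(Q_{q,i}-C_0q\log2)_+$. For large $C_0$, the two claims follow from
Minkowski's inequality and a union bound.
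\end{proof}

\paragraph{Perturbations.}
Let $\zeta$ be piecewise affine on $I$ with $p$ pieces, not necessarily
continuous. On a piece $I'$ we have $|Z_{I'}(\zeta)|\le Q(I')^{1/2}\|\zeta\|_{I'}$.
Use Cauchy--Schwarz over the pieces longer than $n^{-3}$, and
$\|\zeta\|_{I'}^2\le n|I'|\|\zeta\|_\infty^2$ on the others. On $E_n$ this gives
\begin{equation}\label{eq:crude}
|Z_I(\zeta)|\le C(p\log n)^{1/2}\|\zeta\|_I+pn^{-1/2}\|\zeta\|_\infty .
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:pert}
|G_I(g)-G_I(g-\zeta)|\le2|Z_I(\zeta)|+2\|g\|_I\|\zeta\|_I+\|\zeta\|_I^2 .
\end{equation}
Call $\zeta$ \emph{negligible} if it is bounded, has $n^{o(1)}$ pieces, and
satisfies $\|\zeta\|\le n^{-c}$. On $E_n$, such a perturbation changes the gain of
a function of norm at most $n^{o(1)}$ by at most $n^{-c+o(1)}$.

\paragraph{A priori bounds.}
Let $\overline W$ be the polygonal interpolant of $W$ on $\lceil n^{1/3}\rceil$
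equal intervals. Then
\[
Z(g)=\sqrt n\int\langle g,\overline W'\rangle
-\sqrt n\int\langle g',W-\overline W\rangle .
\]
Since $|W(t)-W(s)|^2\le(t-s)Q([s,t])$, we have
$\int|\overline W'|^2\le Cn^{1/3}(R+\log n)$ and
$\|W-\overline W\|_\infty^2\le Cn^{-1/3}(R+\log n)$. Hence, for all $k$ and all
$g\in\mathcal G_k$,
\begin{equation}\label{eq:lip}
G(g)\le Cn^{1/3}(R+\log n)-\tfrac12\|g\|^2 .
\end{equation}
On $E_n$ the same bound holds without $R$.

The Lipschitz property gives
$\|g\|^2\ge cn\min(\|g\|_\infty^2,\|g\|_\infty^3)$. If $f$ has no knot within a
small distance $\epsilon$ of $\tau_j^0$, then
$\|g\|^2\ge n\epsilon^3|\Delta_j|^2/24$ \citep[Lemma~3]{DDM}. In particular,
$\|g\|^2\ge cn$ when $k<k_0$. Now suppose that $E_n$ holds, $g\in\mathcal G_k$ and
$G(g)\ge0$. Then \eqref{eq:lip} gives $\|g\|_\infty=o(1)$, and \eqref{eq:crude}
gives
\begin{equation}\label{eq:apriori}
\|g\|^2\le Ck\log n,\qquad
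\|g\|_\infty+\max_{0<j<k_0}\operatorname{dist}(\tau_j^0,\text{knots of }f)
\le C\Bigl(\frac{k\log n}{n}\Bigr)^{1/3}.
\end{equation}

Let $\widehat f^{(k)}$ maximize the likelihood over $\mathcal F_k$. Let
$\mathcal L_k$ be twice its log-likelihood ratio against $f^0$, with the variance
profiled out of both likelihoods.

\begin{lemma}\label{lem:transfer}
With probability tending to one, $\mathcal L_k\le-cn$ for $k<k_0$,
$\mathcal L_k\le n^{2/5}$ for all $k$, and
\[
|\mathcal L_k-\Gamma_k|+|\mathcal L_k-G(\widehat f^{(k)}-f^0)|\le kn^{-1/8}
\qquad\text{for }k_0\le k\le\sqrt n .
\]
\end{lemma}

\begin{proof}
The reduction in the residual sum of squares is
$\widetilde G(g)=2\sum_i\langle\varepsilon_i,g(t_i)\rangle-\sum_i|g(t_i)|^2$. Its
quadratic term differs from $\|g\|^2$ by at most
$2\int|g||g'|\le Cn^{-1/2}\|g\|$. For the linear term,
\[
\sum_i\langle\varepsilon_i,g(t_i)\rangle-Z(g)=\int\langle g',\chi\rangle,
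\qquad\chi(t)=\sqrt n\{W(t)-W(\lfloor nt\rfloor/n)\}.
\]
On $E_n$ we have $|\chi|\le C(\log n)^{1/2}$, so \eqref{eq:lip} yields
\begin{equation}\label{eq:disc}
\widetilde G(g)\le Cn^{1/3}\log n-\tfrac14\|g\|^2 .
\end{equation}
Thus only functions with $\|g\|^2\le Cn^{1/3}\log n$ can have $G$ or
$\widetilde G$ above $-1$. We restrict attention to these.

The integrals of $\chi$ over the grid intervals are independent and centered,
with variance $O(n^{-2})$. By Kolmogorov's inequality,
$\sup_t|\int_0^t\chi|=O_\Pbb(n^{-1/2})$. Since $g'$ is a bounded step function
with at most $k+k_0$ steps, $|\widetilde G(g)-G(g)|\le kn^{-1/4}$ uniformly, with
probability tending to one.

Rounding the knots of $f$ to the grid, with the same velocities and initial
position, gives an element of $\mathcal F_k$. The change $\zeta$ satisfies
$\zeta(0)=0$ and $\int|\zeta'|\le Ck/n$. Hence
$|Z(\zeta)|\le C\|W\|_\infty kn^{-1/2}$ and $\|\zeta\|\le Ckn^{-1/2}$. By
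\eqref{eq:pert}, rounding changes $G$ by at most $kn^{-1/4}$ when $k\le\sqrt n$.

Finally, twice the profiled log-likelihood ratio is $\psi(\widetilde G(g))$. Here
$\psi(0)=0$, and $1/\psi'(x)$ is the point of $\Omega$ nearest to
$(\sum_i|\varepsilon_i|^2-x)/(nd)$. So $c\le\psi'\le C$ everywhere, and
$\psi'(x)=1+O_\Pbb(n^{-1/2})$ uniformly for $|x|\le\sqrt n$. By \eqref{eq:disc},
profiling changes the maxima with $k\ge k_0$ by $O_\Pbb(n^{-1/6}\log n)$. This
proves the last claim, and the first two follow from \eqref{eq:disc}.
\end{proof}

\section{Gaussian extreme-value tools}\label{app:tools}

The following is the unit-variance case of \citet[Theorem~2.4]{Talagrand}.

\begin{theorem}\label{thm:tal}
Let $Y$ be a separable centered Gaussian field with unit variance. Suppose that
its covering numbers in the canonical metric are at most $A\eta^{-m}$ for
$0<\eta\le1$, where $A\ge1$. Then
$\Pbb(\sup Y>b)\le C_mAb^{m-1}e^{-b^2/2}$ for $b\ge1$.
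\end{theorem}

The next result is the case of exponent two in the theory of locally stationary
fields; see \citet{MP} and \citet[Theorem~2.1 and Lemma~4.1 of the arXiv
version]{Qiao}.

\begin{theorem}\label{thm:pit}
Let $\vartheta\mapsto\psi_\vartheta$ be an injective $C^1$ immersion of a smooth
$m$-dimensional manifold into the unit sphere of $L^2$. Let $U$ be a compact
Jordan-measurable set of parameters whose induced volume $\operatorname{vol}(U)$
is positive. As $b\to\infty$,
\[
\Pbb\Bigl(\max_{\vartheta\in U}\int\langle\psi_\vartheta,dW\rangle>b\Bigr)
\sim(2\pi)^{-(m+1)/2}\operatorname{vol}(U)\,b^{m-1}e^{-b^2/2}.
\]
\end{theorem}

\section{Proof of Lemma~\ref{lem:tail}: Tail of the best excursion}
\label{app:tail}

\paragraph{Step 1. Scaling.}
Divide time and space by $(b^2/n)^{1/3}$. Velocities are unchanged, and $J$
becomes $[0,T]$ with $T=|J|n^{1/3}b^{-2/3}$. Thus $\Psi=Tb^{d+1}e^{-b^2/2}$. For
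the rescaled tent and Brownian motion, the inequality $G(\phi)>b^2$ reads
$2\int\langle\phi,dW\rangle>b(1+\int|\phi|^2)$.

Write $\vartheta=(a,s,c,z)$, $\ell_1=s-a$, $\ell_2=c-s$, $w=\ell_1+\ell_2$ and
$\alpha=\ell_1/w$. The function $\psi_\vartheta=(3/w)^{1/2}zB_{a,s,c}$ has unit
$L^2$ norm. Put $Y_\vartheta=\int\langle\psi_\vartheta,dW\rangle$. For $\rho\ge0$,
the tent $\rho\psi_\vartheta$ has velocities in $K_j$ exactly when
\[
\rho\le A(\vartheta):=3^{-1/2}w^{3/2}
\min\{\alpha\varrho_j(z),(1-\alpha)\varrho_j(-z)\}.
\]
Therefore $X(J)>b^2$ if and only if $Y_\vartheta>b\,u(A(\vartheta))$ for some
$\vartheta$ with $[a,c]\subset[0,T]$. Here $u(A)=1$ for $A\ge1$, and
$u(A)=(1+A^2)/(2A)$ for $A<1$.

\paragraph{Step 2. The uniform bound.}
Group the parameters by the dyadic sizes of $\ell_1$ and $\ell_2$. In one group,
let $\bar w$ be the larger size and $\bar\alpha\bar w$ the smaller. The group is
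empty unless $\bar w\le CT$. Use the coordinates $(s,\ell_1,\ell_2,z)$. The
derivative of $\psi_\vartheta$ in the longer side has $L^2$ norm at most
$C/\bar w$. Those in $s$ and in the shorter side have norm at most
$C\bar\alpha^{-1/2}/\bar w$. These three coordinates range over lengths at most
$\bar w$, $T$ and $\bar\alpha\bar w$. The covering numbers of the group are
therefore at most $C(T/\bar w)\bar\alpha^{-1/2}\eta^{-(d+2)}$.

On the group, $A(\vartheta)\le\bar A:=C\bar\alpha\bar w^{3/2}$. Note that
$1/\bar w=C\bar\alpha^{2/3}\bar A^{-2/3}$. By Theorem~\ref{thm:tal} and $b\ge1$,
the group contributes a probability of at most
\[
C\Psi\,\bar\alpha^{1/6}\bar A^{-2/3}u(\bar A)^{d+1}e^{-\{u(\bar A)^2-1\}/2}.
\]
For fixed $\bar\alpha$, the values of $\bar A$ form a geometric progression, and
the sum over them is at most $C\Psi\bar\alpha^{1/6}$. Summing over dyadic
$\bar\alpha\le1$ proves the first claim. Convergence of this series also shows
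that the restriction $\ell_1,\ell_2\in[\epsilon,1/\epsilon]$ loses a probability
of at most $o_\epsilon(1)\Psi$, where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

\paragraph{Step 3. The volume element.}
Write a scalar tent of height $y>0$ as $\min\{v_1(t-a),v_2(c-t)\}_+$, with
$v_i=y/\ell_i$. Its derivatives in $v_1$ and $a$ are $t-a$ and $-v_1$ on $[a,s]$,
and zero elsewhere. Their Gram determinant is $y^2\ell_1^2/12$. The derivatives in
$v_2$ and $c$ are supported on $[s,c]$ and give $y^2\ell_2^2/12$. Also
$|\partial(v_1,v_2)/\partial(y,s)|=yw/(\ell_1\ell_2)^2$. The volume element on the
cone of scalar tents is thus
\[
\frac{y^3w}{12\ell_1\ell_2}\,dy\,da\,ds\,dc
=\rho^3d\rho\cdot\frac{3\,da\,ds\,dc}{4w\ell_1\ell_2},
\qquad\rho=y(w/3)^{1/2}.
\]
Variations of $z$ are orthogonal to variations of the knots. Hence
$\vartheta\mapsto\psi_\vartheta$ is an injective $C^1$ immersion of dimension
$d+2$, with volume element
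\[
\frac34\,\frac{ds\,dw\,d\alpha\,dz}{w^2\alpha(1-\alpha)} .
\]
Integrating over $w$ and comparing with \eqref{eq:kappa}, the set $\{A\ge x\}$ has
volume $(2\pi)^{(d+3)/2}\kappa_jx^{-2/3}$ per unit length of $s$.

\paragraph{Step 4. The exact constant.}
Restrict to $\ell_1,\ell_2\in[\epsilon,1/\epsilon]$. Since $u(1-\epsilon)>1$, the
parameters with $A\le1-\epsilon$ contribute $o(\Psi)$ by Theorem~\ref{thm:tal}.
For the rest, apply Theorem~\ref{thm:pit} to each of $\lceil T\rceil$ unit ranges
of $s$. The parameter sets are Jordan measurable, because $\{A=x\}$ is the graph
of a continuous function $w(\alpha,z)$. This gives the upper bound
$\{\kappa_j+o_\epsilon(1)+o(1)\}\Psi$.

For the lower bound, keep only $A\ge1$. Take $s$ in ranges of length
$\epsilon^{-2}$, at distance $2/\epsilon$ from each other and from the ends of
$[0,T]$. The fields on different ranges are independent. As $\Psi\to0$, the
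probability that one of them exceeds $b$ is asymptotic to the sum of the
individual probabilities. By Theorem~\ref{thm:pit}, this sum is
$\{\kappa_j-o_\epsilon(1)-o(1)\}\Psi$. Let $\epsilon\to0$.\qed

\section{Proof of Lemma~\ref{lem:cluster}: Cluster bound for the gain}

The events $E_n$ are those of Lemma~\ref{lem:BM}. Let $x_0<\dots<x_{p+1}$ be the
knots together with the ends of $I$, and set $x_{-1}=x_0$, $x_{p+2}=x_{p+1}$. Let
$B_j$ be the hat with apex $x_j$ and support $[x_{j-1},x_{j+1}]$, a half-hat at
the ends. Then $g=\sum_{j=0}^{p+1}g(x_j)B_j$. Put
$w_j=\max(x_j-x_{j-1},x_{j+1}-x_j)$, and choose $j^*$ maximizing $w_j$.

\paragraph{Step 1. Coding the knots.}
Define $q_j$ by $2^{-q_j-1}<\max(w_j,h)\le2^{-q_j}$, so that
$0\le q_j\le\log_2n$. Let $\eta\asymp(\log n)^{-2}$ be a power of two. The
\emph{code} of the configuration records $p$, $j^*$ and all the $q_j$. For each
$j$, it also records the dyadic intervals of length $\eta2^{-q_j}$ that contain
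$x_{j-1}$, $x_j$ and $x_{j+1}$.

Fix $p$, $j^*$ and the $q_j$. Given the entry for $j$, the interval containing
$x_{j+1}$ in the entry for $j+1$ has at most $2^{(q_{j+1}-q_j)_+}$ possible
values. The other two intervals of that entry then have at most $C\eta^{-2}$
values. Starting from the two known ends of $I$ and moving toward $j^*$, we find at
most $(C\eta^{-2})^{p+2}2^{\Xi}$ codes, where
\[
\Xi=\sum_{j<j^*}(q_{j+1}-q_j)_++\sum_{j>j^*}(q_{j-1}-q_j)_+ .
\]
The $s$-clusters correspond to the maximal runs of $\{j:w_j\le s\}$ that contain
neither $0$ nor $p+1$. Hence
\[
M(s)=\#\{j<j^*:w_j>s\ge w_{j+1}\}+\#\{j>j^*:w_j>s\ge w_{j-1}\}.
\]
Integrating against $ds/s$ gives
\begin{equation}\label{eq:Xi}
\Xi\log2\le\int_h^1M(s)\,\frac{ds}s+(p+1)\log2 .
\end{equation}

\paragraph{Step 2. The union bound.}
For each code $\mathsf c$ that occurs, fix one configuration with that code. Let
$\chi_{\mathsf c}\sim\chi^2_{d(p+2)}$ be the maximum of $G_I$ over the continuous
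piecewise-linear functions with those knots. Define
\[
D_h(I)=\sup_{\mathsf c}\,\{\chi_{\mathsf c}-2\Xi\log2-C_1(p+1)\log\log n\}_+ .
\]
We have $\Ebb e^{\theta_n\chi_{\mathsf c}}=(\log n)^{d(p+2)/2}$ and
$2^{(1-2\theta_n)\Xi}\le e^{p+1}$. For each $p$ there are at most
$(C\log n)^{p+2}$ choices of $j^*$ and the $q_j$. Summing over all codes gives
$\Ebb e^{\theta_nD_h(I)}\le2$ if $C_1$ is large.

\paragraph{Step 3. Approximation.}
We may assume $G_I(g)\ge0$. The hypothesis implies $\|g\|_\infty\le1$, so
$\|g\|_I^2\le C(p+1)\log n$ by \eqref{eq:crude}. Let $B_j'$ be the hats of the
chosen configuration with the same code as $g$. Put
$\widetilde g=\sum_{j:w_j>h}g(x_j)B_j'$.

If $w_j>h$, the knots of $B_j$ and $B_j'$ differ by at most $2\eta w_j$. So do the
endpoints of their level sets. Therefore
$\int(B_j-B_j')^2\le\int|B_j-B_j'|\le4\eta w_j$. At almost every point, at most
four of the differences $B_j-B_j'$ are nonzero. Direct integration on each piece
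gives $\sum_jw_j|g(x_j)|^2\le6\int_I|g|^2$. The hats with $w_j\le h$ are supported
on a set of length at most $(p+1)h$. Consequently,
\[
\|g-\widetilde g\|_I^2\le C\eta\|g\|_I^2+2(p+1)nh\|g\|_\infty^2
\le C(p+1)/\log n .
\]
The difference has at most $2p+1$ pieces and is bounded by $2$. By
\eqref{eq:crude} and \eqref{eq:pert},
$G_I(g)\le G_I(\widetilde g)+C(p+1)\le\chi_{\mathsf c}+C(p+1)$. The definition of
$D_h(I)$ and \eqref{eq:Xi} finish the proof.\qed

\section{Proof of Lemma~\ref{lem:limit}: The limit problem}\label{app:limit}

\paragraph{Step 1. A summable bound.}
Let $\theta=\frac12+\eta$, where $0<\eta<\frac14$ and $2\eta C_0\le\frac14$. Put
$\widetilde Q(I)=\min\{Q(I),C_0\log(1/|I|)\}$. Since
$\theta\widetilde Q(I)\le(\frac12-\eta)Q(I)+2\eta C_0\log(1/|I|)$,
\begin{equation}\label{eq:gapmgf}
\Ebb\exp\bigl[\theta\{\widetilde Q(I)+\tfrac14\log(1/|I|)\}\bigr]\le C|I|^{-1/2}.
\end{equation}
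Let $N$ ordered points divide a true segment into lengths $x_0,\dots,x_N$.
Dirichlet's integral gives
\begin{equation}\label{eq:dir}
\int_{s_1<\dots<s_N}\prod_{i=0}^Nx_i^{-1/2}\,ds_1\cdots ds_N
\le\frac{C^{N+1}}{\sqrt{N!}} .
\end{equation}

The times of $S$ and the true changepoints divide $[0,1]$ into intervals $I$. Put
\[
\Lambda^+(S)=\sum_{(s,y)\in S}y+\sum_I\{Q(I)+\tfrac14\log(1/|I|)\}\ \ge\ \Lambda(S).
\]
Define $\widetilde\Lambda(S)$ in the same way, with $\min(y,0)$ and $\widetilde Q$
in place of $y$ and $Q$. By \eqref{eq:R},
\[
\Lambda^+(S)\le R+\sum_{(s,y)\in\Pi}y_++\widetilde\Lambda(S).
\]
Since $\theta>\frac12$, the integral $\int e^{\theta\min(y,0)-y/2}dy$ is finite.
The factorial moment formula for $\Pi$, with \eqref{eq:gapmgf} and \eqref{eq:dir},
shows that $\sum_Se^{\theta\widetilde\Lambda(S)}$ has finite mean. Thus only
finitely many values $\Lambda^+(S)$ exceed any level, and
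$\Ebb\max_S\Lambda^+(S)<\infty$.

\paragraph{Step 2. The rest of (i).}
Two distinct finite subsets differ in some point. The mark of that point has a
diffuse intensity, so by Mecke's formula ties have probability zero. A point with
a positive mark beats the empty set, because $H(\emptyset)\subset H(\{s\})$. This
gives the bound $e^{-\mu}$. By Step 1 there is a level $y_0$ such that, with
positive probability, no set with all marks below $y_0$ beats the empty set.
Independently, with positive probability, no mark exceeds $y_0$. Hence
$\Pbb(N_{\mu,\overline N}=0)>0$.

\paragraph{Step 3. Proof of (ii).}
For $k_0=1$ we have $\mathcal Q(S)=\sum_IQ(I)$. The function
$v(\mu)=\Ebb\max_S\Lambda(S)$ is finite and nondecreasing. By Brownian scaling, the
problem has the same law as the one on $[0,\mu]$ with intensity
$\frac12e^{-y/2}ds\,dy$. Splitting an interval can only increase the sum of the
$Q(I)$. So $v$ is subadditive, and $v(\mu)/\mu$ has a finite limit $2c_d$.

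Let $S$ consist of all points with marks above $-2d$. Its mean size is $\mu e^d$.
Each mark has mean $2-2d$, and each of the $|S|+1$ intervals contributes a mean of
$2d$. Hence $v(\mu)\ge2\mu e^d$.\qed

\paragraph{Step 4. A pinned version.}
For later use, still with $k_0=1$, let $\Lambda^\circ(S)$ be $\Lambda(S)$ without
the terms $Q(I)$ of the first and last intervals. Put
$v^\circ(\mu)=\Ebb\max_S\Lambda^\circ(S)$. We claim that
\begin{equation}\label{eq:pinned}
v^\circ(\mu)/\mu\to2c_d\qquad\text{as }\mu\to\infty .
\end{equation}
Work on $[0,\mu]$, and let $[0,s_1]$ be the first interval of the maximizer of
$\Lambda$. Cut at time $1$, and bound the part on $[0,1]$ by $\Lambda^+$. This
gives
\[
v(\mu)+\tfrac14\Ebb\log_+(1/s_1)\le C+v(\mu-1),
\]
so $\Ebb\log_+(1/s_1)\le C$. By \eqref{eq:R} and scaling,
$\Ebb Q([0,s_1])\le\Ebb R+C_0\Ebb\log(\mu/s_1)=O(\log\mu)$. The last interval is
symmetric, and \eqref{eq:pinned} follows.

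\section{The critical window}\label{app:crit}

This appendix concerns only the white-noise problem, so $n\to\infty$ may be real.
Assume that $\beta_n\to\infty$ and $\mu_n\to\mu\in(0,\infty)$. Then
$\beta_n=\frac29\log n+\frac{3d+1}9\log\log n+O(1)$. For $g\in\mathcal G_k$, put
\[
\Phi(g)=G(g)-(k-k_0)\beta_n,\qquad
\Phi_{n,m}=\Gamma_{k_0+m}-m\beta_n,\qquad
F_n=\sup_{k\ge1}\sup_{\mathcal G_k}\Phi\ \ge0 .
\]
Let $\omega=n^{-3/10}$ and $\lambda=n^{-1/10}$. An \emph{excursion} is a triple of
consecutive knots of $f$, interior to one true segment and spanning at most
$\omega$, such that the two adjoining pieces of $g$ are longer than $\lambda$. We
call $g$ \emph{clean} if the knots of $f$ consist of excursions and of one knot
within $n^{-1/3}(\log n)^A$ of each true changepoint. The constant $A$ is fixed in
Step 1. Let $\Lambda_m$ be the maximum of $\Lambda(S)$ over $3|S|=m$, with
$\Lambda_m=-\infty$ if $3\nmid m$.

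\begin{proposition}\label{prop}
\leavevmode
\begin{itemize}
\item[(i)] $\Ebb F_n^2=O(1)$.
\item[(ii)] With probability tending to one, every $g$ with $\Phi(g)>0$ is clean.
\item[(iii)] The sequence $((\Phi_{n,m})_+)_{m\ge0}$ converges to
$((\Lambda_m)_+)_{m\ge0}$ in finite-dimensional distributions, and $F_n$ converges
in law to $\max_S\Lambda(S)$.
\item[(iv)] Let $k_0=1$, and let $F_n^\circ$ be the supremum of $\Phi$ over
functions that vanish near $0$ and $1$. Then
$\liminf\Ebb F_n^\circ\ge v^\circ(\mu)$.
\end{itemize}
\end{proposition}

\paragraph{Step 1. Few knots.}
For $k\le\sqrt n$, put $h_k=n^{-1/3}k^{-2/3}(\log n)^{-2}$. Suppose that $E_n$
holds and that $D_{h_k}([0,1])\le12\log n$ for all these $k$. Let $\Phi(g)>0$. By
\eqref{eq:lip}, $k_0\le k\le\sqrt n$, and so $G(g)>0$. By \eqref{eq:apriori},
Lemma~\ref{lem:cluster} applies with $h=h_k$. Splitting its integral at $s=1/k$
and using \eqref{eq:M},
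\[
G(g)\le\tfrac23(k+k_0)\log\frac1{kh_k}+Ck\log\log n+12\log n .
\]
Since $\beta_n\ge\frac29\log n$, we obtain
$0<\Phi(g)\le-\frac29k\log k+Ck\log\log n+C\log n$. Hence $k\le(\log n)^A$ for a
constant $A\ge1$.

Put $s_0=n^{-1/3}(\log n)^A$ and $h=n^{-1/3}(\log n)^{-A-2}$. By
\eqref{eq:apriori}, $\|g\|\le n^{o(1)}$ and $nh\|g\|_\infty^2\le1/\log n$. Also,
for each true changepoint we can choose a knot of $f$ within distance $s_0$. We
call it an \emph{anchor}. Anchors do not belong to excursions, and distinct
excursions are disjoint. Call the remaining knots \emph{loose}. With $N$
excursions and $r$ loose knots,
\[
k-k_0=3N+r .
\]

\paragraph{Step 2. Windows, gaps, and their total value.}
Divide each true segment into equal \emph{cells} of length $(1+o(1))n^{-1/4}$, and
discard the last one. For a cell $J$, let $s_J$ be its left endpoint. Its
\emph{window} $J^+$ is $J$ extended to the right by $\omega$. Put
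$\xi_J=X(J^+)-3\beta_n$. A set $S$ of cells is \emph{spaced} if removing its
windows and the true changepoints from $[0,1]$ leaves $|S|+k_0$ intervals, all of
length at least $\lambda/2$. These intervals are its \emph{gaps}.

There are $O(n^{1/2})$ possible gaps. Let $E_n'$ be the event assumed in Step 1,
with the added requirement that $D_h(I)\le12\log n$ for every possible gap. By
Markov's inequality, $\Pbb(E_n')=1-O(n^{-4})$. With $c_1=1/(400k_0)$, define
\[
U(I)=\max\bigl\{Q(I),\ \min(D_h(I),12\log n)-c_1\log n\bigr\},
\]
\[
T_n=\max_{S\text{ spaced}}\Bigl[\sum_{J\in S}\xi_J+
\sum_{\text{gaps }I}\{U(I)+\tfrac14\log(1/|I|)\}\Bigr]\ \ge0 .
\]
We claim that
\begin{equation}\label{eq:T}
\Ebb T_n^2=O(1).
\end{equation}

Take $\theta=\frac12+\eta$ as in Appendix~\ref{app:limit}, now also with
$24\eta\le c_1/2$. Define $\widetilde U$ as $U$, with $\widetilde Q$ in place of
$Q$. The second entry in the maximum has exponential moment of order $\theta$ at
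most $n^{24\eta-c_1/2}\Ebb e^{(1/2-\eta)D_h(I)}\le2$. So \eqref{eq:gapmgf} holds
for $\widetilde U$. By Lemma~\ref{lem:tail},
\[
\Pbb(\xi_J>y)\le C|J|(1+y_+)^de^{-y/2}\qquad\text{for }y\ge1-3\beta_n .
\]
Since $e^{\theta(1-3\beta_n)}\le Cn^{-1/3}$, it follows that
$\Ebb e^{\theta\min(\xi_J,0)}\le C|J|$. Windows of non-adjacent cells are
disjoint, so it also follows that $\sum_J(\xi_J)_+$ is bounded in $L^2$. By
\eqref{eq:R},
\[
T_n\le R+\sum_J(\xi_J)_++\theta^{-1}\log\Sigma_n,\qquad
\Sigma_n=\sum_{S\text{ spaced}}\ \prod_{J\in S}e^{\theta\min(\xi_J,0)}
\prod_I|I|^{-\theta/4}e^{\theta\widetilde U(I)} .
\]
For fixed $S$ the factors are independent. Thus
$\Ebb\Sigma_n\le\sum_S\prod_JC|J|\prod_IC|I|^{-1/2}$. If we pick any point in each
cell of $S$, the resulting spacings are at most twice the lengths of the gaps. The
sum is therefore dominated by the integrals \eqref{eq:dir}, up to a factor
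$C^{|S|+1}$. Hence $\Ebb\Sigma_n=O(1)$, which proves \eqref{eq:T}.

\paragraph{Step 3. An excursion is nearly a tent.}
In Steps 3--5, assume that $E_n'$ holds and $\Phi(g)>0$. On any piece of length at
least $\lambda$, the bound $\|g\|\le n^{o(1)}$ gives
\begin{equation}\label{eq:long}
|g|\le n^{-9/20+o(1)},\qquad|g'|\le n^{-7/20+o(1)} .
\end{equation}
Let $S$ be the set of cells that contain the first knot of an excursion. It is
spaced, and each of its windows contains one excursion and no other knot.

Fix such a window $J^+$, in the $j$th true segment. Let $\phi$ be the tent obtained
by subtracting from $g$ its chord over the excursion. By \eqref{eq:long},
$\|g-\phi\|_{J^+}\le n^{-3/40+o(1)}$. If the excursion spans less than $n^{-2/5}$,
then $\|\phi\|\le Cn^{-1/10}$, and we set $\phi_J=0$. Otherwise the chord has speed
at most $n^{-1/20+o(1)}$, and we set $\phi_J=(1-n^{-1/25})\phi$. This tent has
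velocities in $K_j$, because $K_j$ is convex and contains a ball around the origin.
In both cases $g-\phi_J$ is negligible on $J^+$. Hence
\begin{equation}\label{eq:window}
G_{J^+}(g)\le X(J^+)+n^{-c}.
\end{equation}

\paragraph{Step 4. Loose knots lose.}
Consider a gap $I$ with $p\ge1$ interior knots, of which $p'$ are loose. At scale
$s$, give a knot the weight $1/i$ if it lies in an $s$-cluster with $i$ knots, and
weight zero if it lies in none. The weights are at most $1/3$ and sum to $M(s)$.

An anchor is within $s_0$ of an end of $I$, so it has weight zero for $s\ge s_0$.
Suppose that a loose knot had weight $1/3$ both at some $s\le\omega/2$ and at some
$s'\ge\lambda$. The two clusters are nested and have three knots each, so they
coincide. They would then form an excursion, which is impossible. Each loose knot
therefore has weight at most $1/4$ throughout $[s_0,\omega/2]$ or throughout
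$[\lambda,1]$. Both ranges have logarithmic length at least
$\frac1{30}\log n-C\log\log n$. Lemma~\ref{lem:cluster} gives
\[
G_I(g)\le p'\Bigl(\frac29-\frac1{180}\Bigr)\log n+Cp\log\log n+D_h(I).
\]
On a gap without knots, $G_I(g)\le Q(I)$.

Suppose that $r\ge1$. The gaps contain at most $r+k_0-1\le k_0r$ knots in all.
Summing the bounds over the gaps and adding \eqref{eq:window},
\begin{equation}\label{eq:loose}
\Phi(g)\le T_n+k_0rc_1\log n-\frac r{180}\log n+Cr\log\log n
\le T_n-\frac{\log n}{400}.
\end{equation}
Together with \eqref{eq:T}, this proves (ii).

\paragraph{Step 5. Upper bound for clean functions.}
Let $r=0$. The points $s_J$, $J\in S$, and the true changepoints divide $[0,1]$
into $N+k_0$ intervals. To each corresponds one piece of $g$ longer than $\lambda$.
Let $u$ equal, on each interval, the affine extension of $g$ from that piece.

Let $\tau_j^0+\delta_j$ be an anchor, and let $u_-$ and $u_+$ be the affine pieces
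on its two sides. Continuity of $f$ at the anchor means that
\[
\delta_j\Delta_j+(u_+-u_-)(\tau_j^0+\delta_j)=0 .
\]
By \eqref{eq:long}, $|\delta_j|\le n^{-9/20+o(1)}$, and the jump of $u$ at
$\tau_j^0$ is $-\delta_j\Delta_j+O(n^{-4/5+o(1)})$. After adding a negligible step
function, we may assume that $u\in H(S)$, where $S$ also denotes
$\{s_J:J\in S\}$.

Both $g-u-\sum_J\phi_J$ and the restriction of $u$ to the windows are negligible.
Therefore $G(g)=G(u)+\sum_JG(\phi_J)+o(1)$ and $G(u)=\sum_IG_I(u)+o(1)$, where $I$
runs over the gaps. It follows that
\begin{equation}\label{eq:clean}
\Phi(g)\le\sum_{J\in S}\xi_J+\min\Bigl\{\mathcal Q(S),\sum_IQ(I)\Bigr\}+o(1).
\end{equation}
By \eqref{eq:loose} and \eqref{eq:clean}, $F_n\le T_n+1$ on $E_n'$. By
\eqref{eq:lip} and Cauchy--Schwarz, the complement of $E_n'$ contributes $o(1)$ to
$\Ebb F_n^2$. This proves (i).

Call $S$ \emph{$\delta$-good} if its times and $\tau_0^0,\dots,\tau_{k_0}^0$ are
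more than $\delta$ apart, and its marks $\xi_J$ exceed $-1/\delta$. Since
$\Phi(g)>0$, \eqref{eq:clean} gives $\sum_I\log(1/|I|)\le4(T_n+1)$. Then
\eqref{eq:R} gives $\sum_IQ(I)\le R+4C_0(T_n+1)$. Using \eqref{eq:clean} once
more,
\[
\min_{J\in S}\xi_J\ge-\sum_J(\xi_J)_+-R-4C_0(T_n+1)-1 .
\]
All these bounds are tight sequences of random variables. Hence, outside an event
whose limiting probability tends to zero with $\delta$, every $g$ with $\Phi(g)>0$
is clean and has a $\delta$-good set $S$.

\paragraph{Step 6. Lower bound.}
Fix $\delta$. We show that, uniformly over $\delta$-good sets of cells,
\begin{equation}\label{eq:lower}
\Phi_{n,3|S|}\ge\sum_{J\in S}\xi_J+\mathcal Q(S)-o_\Pbb(1).
\end{equation}
Let $u$ maximize $G$ over $H(S)$. Then $\|u\|^2=\mathcal Q(S)=O_\Pbb(1)$, so the
values and velocities of $u$ are $O_\Pbb(n^{-1/2})$. For $J\in S$, choose a
permitted tent $\phi_J$ in $J^+$ with $G(\phi_J)\ge X(J^+)-1/n\ge1$. By
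\eqref{eq:crude}, $c(\log n)^{-1/2}\le\|\phi_J\|\le C(\log n)^{1/2}$. Since its
speed is bounded, its support has length at least $n^{-1/3-o(1)}$.

Modify $f^0+u$ as follows. Near $s_J$, use the left affine piece up to the support
of $\phi_J$ and the right affine piece after it. Join them by a chord, and add
$(1-n^{-1/25})\phi_J$. The velocity of the chord is within $n^{-1/6+o(1)}$ of the
true velocity, so the resulting velocities lie in $\mathcal V$. At $\tau_j^0$, where
$u$ jumps by $b_j\Delta_j$, move the break to $\tau_j^0-b_j$. The remaining jump is
$O_\Pbb(1/n)$, and we remove it by subtracting a step function.

The result is a continuous function $f$ with $k_0+3|S|$ segments. With probability
tending to one, its velocities lie in $\mathcal V$ and $f(0)\in\mathcal A$. The
difference $f-f^0-u-\sum_J\phi_J$ is negligible, and so is $u$ on the windows. This
proves \eqref{eq:lower}. If $k_0=1$ and $u$ is required to vanish on the first and
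last intervals, then $f-f^0$ vanishes near $0$ and $1$.

\paragraph{Step 7. Passage to the limit.}
Put $\xi_J'=X(J)-3\beta_n\le\xi_J$. For fixed $y$ and $J$ in the $j$th true
segment, Lemma~\ref{lem:tail} shows that both $\Pbb(\xi_J>y)$ and $\Pbb(\xi_J'>y)$
are asymptotic to $|J|(\mu\kappa_j/\kappa)e^{-y/2}$. With probability tending to
one, therefore, no cell has $\xi_J'\le y<\xi_J$. So the point processes
$\{(s_J,\xi_J)\}$ and $\{(s_J,\xi_J')\}$ have the same limits.

Let $W(J)$ be the increment of $W$ over $J$. The pairs $(W(J),\xi_J')$ are
independent. Let $z_J$ be bounded vectors, and let $\varphi\ge0$ be a bounded
continuous function that vanishes for sufficiently negative marks. By H\"older's
inequality,
\[
\Ebb e^{i\langle z_J,W(J)\rangle-\varphi(s_J,\xi_J')}
=e^{-|z_J|^2|J|/2}-\Ebb\{1-e^{-\varphi(s_J,\xi_J')}\}+O(|J|^{5/4}).
\]
Multiplying over $J$ shows that $(W,\{(s_J,\xi_J)\})$ converges in law to the
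independent pair $(W,\Pi)$, with vague convergence on
$[0,1]\times(-\infty,\infty]$.

Let $\Lambda_{n,m}^\delta$ be the maximum of $\sum_{J\in S}\xi_J+\mathcal Q(S)$
over $\delta$-good sets with $3|S|=m$. Let $\Lambda_m^\delta$ be its analogue for
$\Pi$. For separated times, $\mathcal Q(S)$ is jointly continuous in $S$ and $W$,
by integration by parts. The continuous mapping theorem gives joint convergence of
the $\Lambda_{n,m}^\delta$ to the $\Lambda_m^\delta$, and only $m\le3/\delta$
matter. Outside the exceptional event of Step 5, \eqref{eq:clean} and
\eqref{eq:lower} give
\[
\sup_{m\ge0}\bigl|(\Phi_{n,m})_+-(\Lambda_{n,m}^\delta)_+\bigr|=o_\Pbb(1).
\]
Since $\Lambda_m^\delta\uparrow\Lambda_m$ as $\delta\downarrow0$, this proves
(iii). For (iv), use the pinned construction of Step 6 and the same continuous
mapping argument. Then apply Fatou's lemma and let $\delta\downarrow0$.\qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

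Put $\epsilon=n^{-1/8}$ and
\[
F(\beta)=\max_{k_0\le k\le\min(\kbar,\sqrt n)}\{\Gamma_k-(k-k_0)\beta\}\ \ge0 .
\]
By Lemma~\ref{lem:transfer}, with probability tending to one,
$k_0\le\khat\le\sqrt n$ and
$\mathcal L_{\khat}-(\khat-k_0)\beta_n\ge F(\beta_n+\epsilon)-k_0\epsilon$. Using
that lemma again, for every real $x$,
\begin{equation}\label{eq:key}
(x-\epsilon)(\khat-k_0)\le F(\beta_n-x)-F(\beta_n+\epsilon)+2k_0\epsilon .
\end{equation}
Let $\beta_n^*=\frac29\log n+\frac{3d+1}9\log\log n$. By \eqref{eq:mu}, each
penalty $\beta_n^*+x$ with fixed $x$ lies in the critical window. For diverging
$\beta_n$, we have $\mu_n\to0$ exactly when $\beta_n-\beta_n^*\to\infty$.

\paragraph{Above the critical window.}
Take $x=\beta_n-\beta_n^*\to\infty$ in \eqref{eq:key}. The right side is
$O_\Pbb(1)$ by Proposition~\ref{prop}(i). This proves (a).

\paragraph{In the critical window.}
Taking $x=1$ shows that $\khat$ is bounded in probability. For fixed $m$, we have
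$\mathcal L_{k_0+m}-m\beta_n=\Phi_{n,m}+o_\Pbb(1)$. Almost surely $\Lambda_0>0$,
and the finite values $\Lambda_m$ are distinct. By Proposition~\ref{prop}(iii), the
maximizer over any fixed range $0\le m\le m_0$ converges in law to
$3N_{\mu,\lfloor m_0/3\rfloor}$. If $\kbar=n$, let $m_0\to\infty$ and use the
tightness of $\khat$. Finally, $\Phi(\widehat f_n-f^0)\ge\Phi_{n,0}-o_\Pbb(1)$,
which is positive with probability tending to one. So the fit is clean by
Proposition~\ref{prop}(ii). This proves (b).

\paragraph{Below the critical window.}
We first show that
\begin{equation}\label{eq:lln}
F(\beta_n)/\mu_n\to2c_d\quad\text{in probability}.
\end{equation}
By \eqref{eq:lip}, the restrictions on $k$ in the definition of $F$ may be dropped.
Fix $\nu>0$. Center a block of length $1/\mu_n$ at each true changepoint. Divide
the rest of the $j$th true segment into equal \emph{ordinary} blocks of length
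$(1+o(1))\nu\kappa/(\kappa_j\mu_n)$. There are $(1+o(1))\mu_n/\nu$ ordinary blocks.

For a block $I$, let $F_I$ be the analogue of $F_n$ on $I$, with free initial
position. Here $k_0$ is replaced by the number of true segments that meet $I$.
Dividing time and space by $|I|$ preserves velocities. It turns this problem into
that of Appendix~\ref{app:crit}, with $\mathcal A=\Rbb^d$, the same penalty, and
$n$ replaced by $n|I|^3\to\infty$. The quantity \eqref{eq:mu} for the rescaled
problem tends to $\nu$ on an ordinary block, and to a positive constant on the
other $k_0-1$ blocks. So Proposition~\ref{prop} applies to every block. On
ordinary blocks, let $F_I^\circ$ be the pinned version.

A global fit can be restricted to the blocks, and pinned fits can be concatenated
without additional knots. Hence
\[
\sum_{I\text{ ordinary}}F_I^\circ\le F(\beta_n)\le\sum_IF_I .
\]
The terms of each sum are independent and have bounded second moments. On ordinary
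blocks, $\Ebb F_I\to v(\nu)$ and $\liminf\Ebb F_I^\circ\ge v^\circ(\nu)$.
Chebyshev's inequality gives
\[
v^\circ(\nu)/\nu-o_\Pbb(1)\le F(\beta_n)/\mu_n\le v(\nu)/\nu+o_\Pbb(1).
\]
Let $\nu\to\infty$. Lemma~\ref{lem:limit}(ii) and \eqref{eq:pinned} yield
\eqref{eq:lln}.

Now apply \eqref{eq:lln} to the penalties $\beta_n-x$ and $\beta_n+\epsilon$. For
fixed $x$, \eqref{eq:key} becomes
\[
(x-\epsilon)(\khat-k_0)/\mu_n\le2c_d(e^{3x/2}-1)+o_\Pbb(1).
\]
Letting $x\to0$ from above and from below proves (c).\qed

\paragraph{Proof of Corollary~\ref{cor}.}
Sufficiency is part (a). If the condition fails, then $\beta_n<\beta_n^*+x$ along a
subsequence, for some fixed $x$. A strictly smaller penalty cannot select fewer
segments. Apply part (b) to $\beta_n^*+x$, with its limit $\mu>0$, and use
Lemma~\ref{lem:limit}(i). Along the subsequence,
$\limsup\Pbb(\khat=k_0)\le e^{-\mu}<1$.\qed

\end{document}
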